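# Inter-Event Times Near the Noise Limit of Data-Based Quadratic Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum inter-event time that noisy data can guarantee as the noise bound approaches the limit beyond which the data no longer certify quadratic stabilization. We consider continuous-time linear plants, full-rank datasets consistent (below that limit) with some non-Hurwitz plant, and linear gains with zero-order hold. Stability is certified by a quadratic Lyapunov function that is common to all consistent plants and may not increase between transmissions. Let $\varepsilon$ be the distance to the noise limit. We identify three types of datasets, which cover almost all datasets with $n\ge2$ states, $m$ inputs and at least $2n+m$ samples. For these types, the best worst-case minimum inter-event time has order $1$, $\varepsilon^{1/2}$ and $\varepsilon$, respectively. An explicit time-regularized rule attains these orders and ensures exponential input-to-state stability. For static rules certified pointwise on their no-transmission region, the best orders are $\varepsilon^{1/2}$, $\varepsilon^{1/2}$ and $\varepsilon^{3/2}$. For two of the three types, periodic sampling therefore has an unboundedly better guarantee than any such rule. The guarantees of the mixed and time-regularized designs of De Persis, Postoyan and Tesi are $O(\varepsilon)$, $O(\varepsilon)$ and $O(\varepsilon^3)$.

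## I. Introduction

An event-triggered controller receives a new measurement only when the previous one has become too inaccurate to keep using [2]. If the plant is known through noisy data alone, this decision must be correct for every plant that could have produced the data. A larger noise bound admits more plants and leaves less room for sampling errors, so poor data are paid for in communication.

De Persis, Postoyan and Tesi [1] showed how to learn a gain and a triggering rule from noisy data, using the parametrization of [3]. Later work treats other dynamic rules [4] and nonlinear plants [5], and data-based bounds on sampling intervals appear in [6]. These works provide sufficient conditions. Without a network, exact conditions for quadratic stabilization are known [7]–[9], and they assign a noise limit to each dataset. Near this limit, the communication guarantees can be very poor. In [1, Example 2], the guaranteed inter-event time falls from $0.0135$ to about $4\cdot10^{-4}$ when the disturbance bound goes from $0.1$ to $0.5$, roughly where the design programs become infeasible. We ask how much of such a collapse is forced by the data, and how much is due to the design.

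To our knowledge, this question has not been studied. Noise limits for scalar discrete-time experiments are computed in [10], with no network involved. In the model-based setting, [11] studies whether optimal sampled-data performance converges to its continuous-time value, and [12] shows that event triggering cannot improve on optimal periodic control in both $\ell_2$ gain and average rate. None of these works gives the decay of the inter-event time at a noise limit.

We fix the dataset and let the noise bound increase to its limit. For the three types of datasets in the abstract, and for common quadratic Lyapunov functions, we prove matching upper and lower bounds (Theorem 2). The optimization runs over all linear gains and all such Lyapunov functions. For the first type there need be no collapse at all: one gain and one sampling period work up to the level at which an unstabilizable plant becomes consistent with the data. For the other two types a collapse is unavoidable, but it is slower than that of the guarantees in [1]. The bounds also separate periodic sampling from pointwise certified static rules. With a known model, no such separation occurs.

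Our design uses the completion of squares of $H_\infty$ control [13], together with time regularization as in [1], [14]. The converse bounds use semidefinite duality for Riccati inequalities, in the spirit of [15], to locate a state at which almost no input error is tolerated.

Section II defines the problem. Section III presents the design, and Section IV determines the optimal orders. Section V concludes, and two technical proofs are deferred to the appendix.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $(u,x)$ for $[u^\top\ x^\top]^\top$. The superscript $\dagger$ denotes the Moore–Penrose inverse, and $\top$ is the transpose without conjugation.

## II. Framework

Consider
$$\dot x=Ax+Bu+d,\qquad u(t)=Kx(t_k),\quad t\in[t_k,t_{k+1}),\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $t_0=0$, and $d$ is bounded and measurable. The sampling error is $e(t)=x(t_k)-x(t)$. The loop is *exponentially input-to-state stable* (ISS) if, for some $c_1,c_2,c_3>0$, all solutions satisfy $|x(t)|\le c_1e^{-c_2t}|x(0)|+c_3\sup_{[0,t]}|d|$.

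The plant $\Theta=[B\ A]$ is unknown. We are given $T$ samples of the input, the state and its derivative, stored as the columns of $U_0$, $X_0$ and $X_1$. Thus $X_1=AX_0+BU_0+D_0$, where $D_0$ is unknown.

**Assumption 1.** The matrix $Z=\left[\begin{smallmatrix}U_0\\X_0\end{smallmatrix}\right]$ has full row rank.

This assumption is in force throughout. At noise level $\gamma$, the *consistent* plants form the set
$$\Sigma_\gamma=\{\Theta:\ \|X_1-\Theta Z\|^2\le\gamma\}.$$
This is the noise model of [1] with $\Delta=\sqrt\gamma I$. A bound $|d|\le\delta$ during the experiment corresponds to $\gamma=T\delta^2$.

A *certificate* at level $\gamma$ is a pair $(K,S)$, with $S\succ0$, such that $S(A+BK)+(A+BK)^\top S\prec0$ on $\Sigma_\gamma$. We write $V(x)=x^\top Sx$. A *held solution* is a solution of a consistent plant with $d\equiv0$ and $u\equiv Kx(0)$. A set $\mathcal C\subset\mathbb R^{2n}$ is *safe* for the certificate if
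$$x^\top S\big((A+BK)x+BKe\big)\le0\quad\text{for all }(x,e)\in\mathcal C,\ \Theta\in\Sigma_\gamma.\tag{2}$$
This is the pointwise condition that S-procedure designs impose on the no-transmission region of a static rule.

We study four quantities. In each case the supremum also runs over all certificates at level $\gamma$.

- $\tau_{\rm mon}(\gamma)$ is the supremum of $\tau$ such that $V$ is non-increasing on $[0,\tau]$ along all held solutions.
- $\tau_{\rm stat}(\gamma)$ is the supremum of $\tau$ such that some safe set contains $(x(t),e(t))$, $t\in[0,\tau]$, for all held solutions.
- $\tau_{\rm rel}(\gamma)$ is defined like $\tau_{\rm stat}(\gamma)$, using only safe sets of the form $\{|e|\le\sigma|x|\}$.
- $\sigma_{\max}(\gamma)$ is the supremum of $\sigma$ such that $\{|e|\le\sigma|x|\}$ is safe.

Clearly $\tau_{\rm rel}\le\tau_{\rm stat}\le\tau_{\rm mon}$.

**Remark 1 (Scope).** Suppose that a rule keeps $V$ non-increasing when $d\equiv0$ and has minimum inter-event time $\tau$, for all initial states and consistent plants. Its first inter-event interval follows a held solution, so $\tau\le\tau_{\rm mon}$. This holds even if the rule has memory or knows the plant.

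## III. Learning Below the Noise Limit

### A. Learning a feedback gain

Let $Q=X_0X_0^\top$. For a symmetric matrix $P$, define
$$H=(P+X_1X_0^\top)Q^{-1},\quad Y=X_0^\top H^\top-X_1^\top,\quad N=N_\gamma(P)=X_1X_1^\top-HQH^\top-\gamma I.$$
Substituting $X_1X_0^\top=HQ-P$ gives
$$X_0Y=P,\qquad X_1Y=-PH^\top-N-\gamma I,\qquad Y^\top Y=N+\gamma I+PH^\top+HP.\tag{3}$$
If $X_0g=Py$, then $g+X_1^\top y$ is the sum of the orthogonal vectors $X_0^\top H^\top y$ and $g-Yy$. Hence
$$2y^\top X_1g+|g|^2+\gamma|y|^2=-y^\top Ny+|g-Yy|^2.\tag{4}$$

The matrix $N_\gamma(P)$ is the Schur complement of $Q$ in
$$\mathcal M_\gamma(P)=\begin{bmatrix}X_1X_1^\top-\gamma I&X_1X_0^\top+P\\X_0X_1^\top+P&Q\end{bmatrix}.$$
We define the *noise limit* by the semidefinite program
$$\gamma_\star=\max\{\gamma:\ P\succeq0,\ \mathcal M_\gamma(P)\succeq0\}.\tag{5}$$
The feasible points with $\gamma\ge0$ form a compact set, which contains $(\gamma,P)=(0,0)$. The maximum is therefore attained, and $P,H,Y,N$ are bounded on this set.

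To relate (5) to certificates, set
$$\hat\Theta=X_1Z^\dagger,\qquad \Pi=I-Z^\dagger Z,\qquad \Xi=\gamma I-X_1\Pi X_1^\top.$$
Suppose $\Xi\succ0$, and write $|y|_\Xi=|\Xi^{1/2}y|$ and $|\xi|_Z=|Z^\dagger\xi|$. The two terms in $X_1-\Theta Z=X_1\Pi+(\hat\Theta-\Theta)Z$ have orthogonal row spaces, so
$$\Sigma_\gamma=\{\hat\Theta+\Xi^{1/2}E(ZZ^\top)^{-1/2}:\ \|E\|\le1\}.\tag{6}$$
For $\xi=(u,Py)$, apply (4) to $g=Z^\dagger\xi-\Pi X_1^\top y$. Since $\Pi Y=-\Pi X_1^\top$, this gives
$$2y^\top\hat\Theta\xi+|\xi|_Z^2+|y|_\Xi^2=-y^\top Ny+|(u-U_0Yy,0)|_Z^2.\tag{7}$$
The following lemma restates the known exact conditions [7]–[9] in these variables.

**Lemma 1.** *Let $\Xi\succ0$. A pair $(K,S)$ with $S\succ0$ is a certificate if and only if, after multiplying $S$ by a positive constant, $P=S^{-1}$ satisfies*
$$|(KPy-U_0Yy,0)|_Z^2<y^\top N_\gamma(P)y\quad\text{for all }y\ne0.\tag{8}$$
*In particular, a certificate exists if and only if $\gamma<\gamma_\star$.*

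*Proof.* Petersen's lemma [16] states that, for symmetric $F_0$ and nonzero $F_1,F_2$, the inequality $F_0+F_1EF_2+(F_1EF_2)^\top\prec0$ holds for all $\|E\|\le1$ if and only if $F_0+\mu F_1F_1^\top+\mu^{-1}F_2^\top F_2\prec0$ for some $\mu>0$.

Apply it to $(A+BK)P+P(A+BK)^\top\prec0$ using (6), and replace $P$ by $P/\mu$. The resulting condition says that the left side of (7) is negative for $u=KPy$ and $y\neq0$. This is (8).

Some $K$ satisfies (8) exactly when $N_\gamma(P)\succ0$, which forces $\gamma<\gamma_\star$. Conversely, if $\gamma<\gamma_\star$, adding a small positive multiple of $I$ to a maximizer of (5) gives $P\succ0$ with $N_\gamma(P)\succ0$. ∎

We call a certificate *normalized* if it satisfies (8). Normalization affects none of the quantities of Section II.

### B. Learning a triggering rule

Given $P\succ0$ with $N=N_\gamma(P)\succ0$, set
$$S=P^{-1},\quad K=U_0YS,\quad L=Z^\dagger\begin{bmatrix}K\\0\end{bmatrix},\quad \Phi=\begin{bmatrix}-(PH^\top+N)N^{-1/2}&X_1&\sqrt\gamma I\end{bmatrix}.\tag{9}$$
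The number $a=(\|X_1\|+\sqrt{\gamma_\star})\|Z^\dagger\|$ bounds $\|\Theta\|$ on $\Sigma_{\gamma_\star}$. With the convention $1/0=\infty$, define
$$\tau_P=\min\left\{\frac1a,\ \frac1{4\|L\Phi\|},\ \frac1{2\sqrt{a\|L\|\|\Phi\|}}\right\}.$$
Our triggering rule is
$$t_{k+1}=\inf\{t\ge t_k+\tau_P:\ 2|Le(t)|^2\ge x(t)^\top SNSx(t)\}.\tag{10}$$

**Theorem 1.** *Let Assumption 1 hold, and let $\gamma>0$, $P\succ0$ and $N_\gamma(P)\succ0$. Then $(K,S)$ in (9) is a certificate, and the following holds.*

*(a) The set $\mathcal C_P=\{(x,e):2|Le|^2\le x^\top SNSx\}$ is safe.*

*(b) Every held solution satisfies $\dot V\le-\frac12x^\top SNSx$ on $[0,\tau_P]$.*

*(c) For every plant in $\Sigma_\gamma$, system (1), (10) is exponentially ISS, with inter-event times at least $\tau_P$. Exponential ISS also holds under periodic sampling with any period in $(0,\tau_P]$.*

*Proof.* Fix $\Theta\in\Sigma_\gamma$ and put
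$$D=X_1-\Theta Z,\quad y=Sx,\quad g=Yy+Le,\quad w=-(Dg+\gamma y)/\sqrt\gamma.$$
With $u=K(x+e)$ we have $Zg=(u,x)$, so $Ax+Bu=(X_1-D)g$. Since $\|D\|^2\le\gamma$, we have $|w|^2\le|g|^2+2y^\top Dg+\gamma|y|^2$. Combining this with (4) gives
$$2y^\top(Ax+Bu)\le-y^\top Ny+|Le|^2-|w|^2.\tag{11}$$
This proves that $(K,S)$ is a certificate and that (a) holds. Moreover, (3) gives
$$Ax+Bu=\Phi\,(N^{1/2}y,Le,w).\tag{12}$$

Let $J_\pm(h)=\int_0^he^{\pm As}ds$. The exponential series gives
$$\|J_\pm(h)-hI\|\le ah^2\qquad(0\le h\le1/a).\tag{13}$$
For $t=t_k+h\in[t_k,t_{k+1})$, variation of constants and $e^{-Ah}=I-J_-(h)A$ give
$$e(t)=-J_-(h)\big(Ax(t)+Bu(t)\big)-\int_0^he^{-As}d(t_k+s)\,ds.\tag{14}$$
If $h\le\tau_P$, then (13) yields $\|LJ_-(h)\Phi\|\le\frac12$. Put $b=2\tau_P\|L\|\sup_{[0,t]}|d|$. By (12) and (14),
$$|Le|\le\tfrac12\big(y^\top Ny+|Le|^2+|w|^2\big)^{1/2}+b.$$
Using $(\alpha+\beta)^2\le\frac43\alpha^2+4\beta^2$, we obtain $|Le|^2\le\frac12(y^\top Ny+|w|^2)+6b^2$. Then (11) gives, almost everywhere,
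$$\dot V\le-\tfrac12y^\top Ny+6b^2+2y^\top d.$$
For $d\equiv0$, this proves (b). For $h>\tau_P$, the same inequality follows from (10) and (11). Young's inequality and integration then prove (c). ∎

**Remark 2 (Source of the improvement).** Inequality (11) has no term linear in $e$, because the noise is bounded once for the whole vector $g$. In [1], its effects on $A+BK$ and on $BK$ are bounded separately. We also retain the term $-|w|^2$. A plant for which $w$ is large can generate the sampling error quickly, but it also dissipates more.

## IV. Learning Near the Noise Limit

### A. Three types of datasets

**Assumption 2.** For some $\gamma_0<\gamma_\star$, the set $\Sigma_{\gamma_0}$ contains a plant whose matrix $A$ is not Hurwitz.

This rules out the gain $K=0$, which needs no transmissions. It holds whenever the true $A$ is not Hurwitz and $\|D_0\|^2<\gamma_\star$. It also implies $\Xi\succeq(\gamma-\gamma_0)I$.

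Define
$$\phi(\omega)=\min_{\eta\in\mathbb C^n,\ |\eta|=1}|(X_1-i\omega X_0)^\top\eta|^2.$$
This function is continuous and tends to infinity with $|\omega|$. Evaluating the Hermitian form of $\mathcal M_\gamma(P)$ at $(\eta,-i\omega\eta)$ gives
$$|(X_1-i\omega X_0)^\top\eta|^2=\gamma|\eta|^2+\bar\eta^\top N\eta+|X_0^\top(H^\top\eta-i\omega\eta)|^2.\tag{15}$$
In particular, $\phi\ge\gamma_\star$. We distinguish three mutually exclusive types.

- **Type I (slow).** Program (5) has a positive definite maximizer, and $\phi(\omega)\ge\gamma_\star+c\omega^2$ for some $c>0$ and all $\omega$.
- **Type II (oscillatory).** Program (5) has a positive definite maximizer. Moreover, for some $\omega\ne0$ and unit $\eta$, the vector $r=(X_1-i\omega X_0)^\top\eta$ satisfies $|r|^2=\gamma_\star$ and $U_0r\ne0$.
- **Type III (high-gain).** We have $\min\phi>\gamma_\star$, and $(X_1X_0^\dagger,P_\star)$ is controllable for some maximizer $P_\star$ of (5).

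**Proposition 1.** *If $n\ge2$ and $T\ge2n+m$, then Lebesgue-almost every dataset $(U_0,X_0,X_1)$ is of type I, II or III.*

The proof is in Appendix B. Example 1 shows that all three types occur.

From now on, $\gamma=\gamma_\star-\varepsilon$ with $\varepsilon>0$ sufficiently small. The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend on the dataset, but not on $\varepsilon$ or on the certificate. We write $f\asymp g$ for $cg\le f\le Cg$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the dataset be of type I, II or III. As $\varepsilon\downarrow0$, the following orders hold in the sense of $\asymp$.*

| | Type I | Type II | Type III |
|---|---|---|---|
| $\tau_{\rm mon}$ | $1$ | $\varepsilon^{1/2}$ | $\varepsilon$ |
| $\tau_{\rm stat}$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ | $\varepsilon^{3/2}$ |
| $\tau_{\rm rel}$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ | $\varepsilon^{5/2}$ |
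| $\sigma_{\max}$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ | $\varepsilon^{3/2}$ |

*For a suitable $P$, rule (10) attains the order in the first row, and the set $\mathcal C_P$ attains the order in the second.*

The next two subsections prove the theorem. We put $q=1$ for types I and II, and $q=\varepsilon$ for type III.

### B. Lower bounds

We first choose $P$ for each type.

*Type I.* We use the Kalman–Yakubovich–Popov lemma for an integrator [17]. It states that if the Hermitian form of a real symmetric matrix $\mathcal M$ is nonnegative at all vectors $(\eta,-i\omega\eta)$, then $\mathcal M+\left[\begin{smallmatrix}0&\tilde P\\\tilde P&0\end{smallmatrix}\right]\succeq0$ for some real symmetric $\tilde P$.

Applied to $\mathcal M_{\gamma_\star}(0)-\operatorname{diag}(0,cI)$, it yields $\tilde P$ with $\mathcal M_{\gamma_\star}(\tilde P)\succeq\operatorname{diag}(0,cI)$. Take a maximizer $P_\star\succ0$, and fix $\theta\in(0,1)$ so small that $P=(1-\theta)P_\star+\theta\tilde P\succ0$. Then $\mathcal M_{\gamma_\star}(P)\succeq\operatorname{diag}(0,\theta cI)$. Evaluating at $(y,-H^\top y)$ gives
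$$N_\gamma(P)\succeq\theta cHH^\top+\varepsilon I.$$

*Type II.* Let $P$ be a positive definite maximizer. Then $N_\gamma(P)\succeq\varepsilon I$.

*Type III.* Let $P=P_\star+c\varepsilon I$. For small $c$, we have $N_\gamma(P)\succeq\frac\varepsilon2I$, because $N_\gamma$ is locally Lipschitz in $P$.

In all cases $N\succeq\frac\varepsilon2I$ and $c\le\|S\|\le C/q$. By (9), $\|LP\|\le C$ and $\|K\|+\|L\|\le C/q$. Put $\kappa=\|H^\top N^{-1/2}\|$. Then $\|\Phi\|\le C(1+\kappa)$ and $\|L\Phi\|\le C(\kappa+1/q)$, so Theorem 1(b) gives
$$\tau_{\rm mon}\ge\tau_P\ge\frac{c}{\kappa+1/q}.$$
We have $\kappa\le C$ for type I and $\kappa\le C\varepsilon^{-1/2}$ for the other types. This proves the lower bounds in the first row.

Along a held solution, write $y=Sx$. Equations (13), (14) and $Ax+Bu=(X_1-D)(Yy+Le)$ give, for $t\le1/a$,
$$|Le|\le C(t/q)(|y|+|Le|),\qquad |e|\le C(t/q)(|x|+|e|).$$
For $t\le cq\sqrt\varepsilon$, the first inequality implies $|Le|\le\frac12\sqrt\varepsilon|y|$, and hence $(x,e)\in\mathcal C_P$. Thus $\tau_{\rm stat}\ge cq\sqrt\varepsilon$.

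Next take $\sigma=cq\sqrt\varepsilon$ with $c$ small. If $|e|\le\sigma|x|$, then $|Le|\le\sigma\|L\|\|P\||y|\le\frac12\sqrt\varepsilon|y|$. Thus $\sigma_{\max}\ge cq\sqrt\varepsilon$. By the second inequality, held solutions satisfy $|e|\le\sigma|x|$ for $t\le cq\sigma$. Hence $\tau_{\rm rel}\ge cq^2\sqrt\varepsilon$.

### C. Upper bounds

Given a maximizer $P_\star$ of (5), a subscript $\star$ denotes evaluation at $(\gamma_\star,P_\star)$. We call a vector $y$ *balanced* if $y^\top P_\star H_\star^\top y=0$. The following lemma needs only Assumption 1 and is proved in Appendix A.

**Lemma 2.** *For every maximizer $P_\star$, there is $W\succeq0$ such that*
$$\operatorname{tr}W=1,\quad N_\star W=0,\quad \Lambda:=WH_\star+H_\star^\top W\succeq0,\quad\operatorname{tr}(\Lambda P_\star)=0.\tag{16}$$
*For any such $W$, with $\mathcal V=\operatorname{im}W$, the following holds.*

*(a) The space $\mathcal V$ is $H_\star^\top$-invariant and is spanned by its balanced vectors.*

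*(b) If $\Lambda=0$, then $\min\phi=\gamma_\star$.*

*(c) Every normalized certificate satisfies $\operatorname{tr}(\Lambda P)\le\varepsilon$ and, for all unit $y\in\mathcal V$,*
$$y^\top Ny\le C\varepsilon,\qquad|Py-P_\star y|+|KPy-U_0Y_\star y|\le C\sqrt\varepsilon.\tag{17}$$

We now fix $P_\star$ as in the definition of the type. We also fix $W$ and a balanced unit vector $y\in\mathcal V$ with $P_\star y\ne0$, as follows.

For type I, any choice works, since $P_\star\succ0$.

For type II, (15) gives $N_\star\eta=0$ and $H_\star^\top\eta=i\omega\eta$. Hence $W=\operatorname{Re}(\eta\bar\eta^\top)$ satisfies (16) with $\Lambda=0$. Moreover, $U_0Y_\star H_\star^\top\eta=-i\omega U_0r\ne0$. By Lemma 2(a), we can choose $y$ so that
$$v_\star:=U_0Y_\star H_\star^\top y\ne0.\tag{18}$$

For type III, take any $W$. If $\mathcal V\subset\ker P_\star$, then a complex eigenvector of $H_\star^\top=Q^{-1}P_\star+(X_1X_0^\dagger)^\top$ lies in $\ker P_\star$. It is also an eigenvector of $(X_1X_0^\dagger)^\top$, which contradicts controllability. Lemma 2(a) therefore supplies $y$.

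**Lemma 3.** *Every certificate satisfies $\|K\|\ge c/q$. If $V$ is non-increasing on $[0,\tau]$ along all held solutions, then $\tau\le C/\|K\|$.*

*Proof.* Fix $\gamma_1\in(\gamma_0,\gamma_\star)$ and let $\gamma\ge\gamma_1$. The plant in Assumption 2 is interior to $\Sigma_{\gamma_1}$. Add a small positive multiple of $I$ to its state matrix. This gives a plant $[B_1\ A_1]$ whose closed $\rho$-neighborhood lies in $\Sigma_{\gamma_1}$ for some $\rho>0$, and a unit vector $\zeta$ with $A_1\zeta=s\zeta$ and $\operatorname{Re}s>0$.

Let $R$ be the orthogonal projection onto the span of $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$. If $\|B_1KR\|\le\rho$, then $[B_1\ \ A_1-B_1KR]$ is consistent, and its closed loop has the eigenvalue $s$. This is impossible, so $\|K\|\ge|K\zeta|\ge c$. This proves the first claim for types I and II.

For type III, normalize the certificate. Lemma 2(b) gives $\Lambda\ne0$, and Lemma 2(c) then gives $\lambda_{\min}(P)\le C\varepsilon$. Let $p$ be a corresponding unit eigenvector. By (7) and (8),
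$$c\le|p|_\Xi^2<-2\lambda_{\min}(P)\,p^\top\hat\Theta(Kp,p)\le C\varepsilon(1+\|K\|).$$
Hence $\|K\|\ge c/\varepsilon$.

For the second claim, let $t\le\tau$ and consider the plants $[B_1\pm\tilde B\ \ A_1]$ with $\|\tilde B\|\le\rho$. Their transition matrices under hold are
$$I+J_+(t)\big(A_1+(B_1\pm\tilde B)K\big).$$
These matrices have spectral radius at most one, so their traces have modulus at most $n$. Subtracting gives $|\operatorname{tr}(KJ_+(t)\tilde B)|\le n$ for all such $\tilde B$. Therefore $\|KJ_+(t)\|\le n/\rho$.

Applying this to $\zeta$ gives $|e^{st}-1|\le C$, and hence $\tau\le C$. Now take $t=\min\{\tau,1/(2a)\}$. By (13), $\|J_+(t)^{-1}\|\le2/t$, so $t\|K\|\le2n/\rho$. Since $\tau\le Ct$, the claim follows. ∎

For the rest of this subsection, certificates are normalized and $x:=Py$. By (17), $c\le|x|\le C$ and $|Kx|\le C$. Given an input error $v$, put $\xi=(Kx+v,x)$. By (6), the largest value of $\dot V$ at this state and input is
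$$f(v)=2y^\top\hat\Theta\xi+2|y|_\Xi|\xi|_Z.$$
It is attained by the consistent plant
$$\Theta(v)=\hat\Theta+\frac{\Xi y\,\xi^\top(ZZ^\top)^{-1}}{|y|_\Xi|\xi|_Z}.\tag{19}$$

**Lemma 4.** *There is $M>0$, independent of $\varepsilon$ and of the certificate, such that $f(v)>0$ whenever $|v|\ge M\sqrt\varepsilon$.*

*Proof.* Let $\xi_\star=ZY_\star y=(U_0Y_\star y,P_\star y)$. By (3), $\Pi Y_\star=-\Pi X_1^\top$ and $N_\star y=0$,
$$|\xi_\star|_Z^2-|y|_{\Xi_\star}^2=|Y_\star y|^2-\gamma_\star=2y^\top P_\star H_\star^\top y=0.\tag{20}$$
By (17), $\xi=\xi_\star+(v,0)+O(\sqrt\varepsilon)$, and clearly $|y|_\Xi=|y|_{\Xi_\star}+O(\varepsilon)$. Identity (7) gives
$$f(v)=-y^\top Ny+|(Kx+v-U_0Yy,0)|_Z^2-(|\xi|_Z-|y|_\Xi)^2.$$

Since $P_\star y\ne0$, the vector $\xi_\star$ lies outside $\mathbb R^m\times\{0\}$. By the strict Cauchy–Schwarz inequality, the derivative of $|\cdot|_Z$ at $\xi_\star$, restricted to this subspace, has norm less than one. Thus there is $\theta<1$ such that, for all small $v$,
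$$\big||\xi_\star+(v,0)|_Z-|\xi_\star|_Z\big|\le\theta|(v,0)|_Z.$$
If $|(v,0)|_Z=M_0\sqrt\varepsilon$ with $M_0\geq C$ fixed and $\varepsilon$ small, then (8), (17) and (20) give
$$f(v)\ge\varepsilon\big[(M_0-C)^2-(\theta M_0+C)^2-C\big].$$
Here $C$ does not depend on $M_0$, so the right side is positive for large $M_0$. As $f$ is convex and $f(0)<0$, it remains positive whenever $|(v,0)|_Z\ge M_0\sqrt\varepsilon$. Equivalence of norms completes the proof. ∎

It remains to show that held solutions generate such errors.

**Lemma 5.** *Let $v\mapsto\Theta_v\in\Sigma_\gamma$ be continuous. If $h>0$ and $h\|K\|$ is below a sufficiently small constant, there are $v\in\mathbb R^m$ and a held solution of $\Theta_v$ that reaches $x$ at time $h$ with $Ke(h)=v$. Moreover,*
$$|v|\le Ch\|K\|,\qquad v=-hK\Theta_v(Kx+v,x)+O(h^2\|K\|).\tag{21}$$

*Proof.* Since $\|K\|\ge c$, we may assume $h\le1/a$. Consider the continuous map $v\mapsto-KJ_-(h)\Theta_v(Kx+v,x)$, where $J_-$ is computed for $\Theta_v$. On the unit ball, its values have norm at most $Ch\|K\|\le1$. By Brouwer's theorem, it has a fixed point $v$.

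Set $x_0=x-J_-(h)\Theta_v(Kx+v,x)$. Then $Kx_0=Kx+v$, and variation of constants, as in (14), shows that the held solution from $x_0$ reaches $x$ at time $h$. Finally, (13) gives (21). ∎

*Proof of the upper bounds in Theorem 2.*

*Thresholds.* Suppose the threshold $\sigma$ is safe. At $x=Py$, choose $e$ with $|e|=\sigma|x|$ and $|Ke|=\|K\||e|$. Lemmas 3 and 4 give
$$\sigma\le C\sqrt\varepsilon/\|K\|\le Cq\sqrt\varepsilon.$$

*Relative rules.* Take a unit vector $x_0$ with $|Kx_0|=\|K\|$. By (6), some consistent plant satisfies $|\Theta(Kx_0,x_0)|\ge c\|K\|$. Along its held solution from $x_0$, (13) gives
$$|e(t)|=|J_+(t)\Theta(Kx_0,x_0)|\ge ct\|K\|,\qquad t\le1/(2a).$$
A safe threshold satisfies $\sigma\le\frac12$ for small $\varepsilon$, so $|e(t)|\le\sigma|x(t)|$ implies $|e(t)|\le2\sigma$. The threshold is therefore exceeded by time $C\sigma/\|K\|\le Cq^2\sqrt\varepsilon$.

*Static rules.* By (6), the vectors $\Theta(Kx,x)$, $\Theta\in\Sigma_\gamma$, fill a set containing a ball of some fixed radius $c_1>0$. Choose $\Theta$ with $|K\Theta(Kx,x)|\ge c_1\|K\|$. Apply Lemma 5 with $\Theta_v\equiv\Theta$ and
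$$h=\frac{2M\sqrt\varepsilon}{c_1\|K\|}.$$
Then (21) gives $|v|\ge2M\sqrt\varepsilon-O(\varepsilon)$. By Lemma 4, the pair $(x,e(h))$ belongs to no safe set. Since $h\le Cq\sqrt\varepsilon$, we obtain $\tau_{\rm stat}\le Cq\sqrt\varepsilon$.

*General rules.* Lemma 3 gives $\tau_{\rm mon}\le Cq$, which settles types I and III. For type II, suppose that along a sequence $\varepsilon\to0$ there are certificates for which $V$ is non-increasing on $[0,\tau]$ along all held solutions, with $\tau/\sqrt\varepsilon\to\infty$. By Lemma 3, $\|K\|\sqrt\varepsilon\to0$.

Apply Lemma 5 with the plants (19) and $h=2M\sqrt\varepsilon/|v_\star|$. The velocity at time $h$ is
$$\Theta(v)\xi=\hat\Theta\xi+\Xi y\,\frac{|\xi|_Z}{|y|_\Xi}.$$
This expression is locally Lipschitz in $(\xi,\gamma)$. By (20) and (3), its value at $(\xi_\star,\gamma_\star)$ is
$$\hat\Theta\xi_\star+\Xi_\star y=X_1Y_\star y+\gamma_\star y=-P_\star H_\star^\top y.$$
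Since $H_\star^\top y\in\mathcal V$, estimate (17) applies to it. Together with (18), this gives
$$\Theta(v)\xi=-PH_\star^\top y+O(\sqrt\varepsilon+|v|),\qquad KPH_\star^\top y=v_\star+O(\sqrt\varepsilon).$$
Substituting into (21) and using $h\|K\|\to0$, we find $v=hv_\star+o(h+|v|)$. Hence $|v|\ge M\sqrt\varepsilon$ eventually. Lemma 4 then gives $\dot V(h)=f(v)>0$, although $h<\tau$. This contradiction proves $\tau_{\rm mon}\le C\sqrt\varepsilon$. ∎

**Remark 3 (Why static rules lose).** With a single known plant, the set $\{\dot V\le0\}$ is safe, so $\tau_{\rm stat}=\tau_{\rm mon}$. With noisy data, (2) requires an error generated by one plant to be harmless to every other plant. The upper bound on $\tau_{\rm stat}$ uses exactly such a pair of plants. A timer only needs each plant to tolerate its own error.

**Remark 4 (Noise margin lost to the network).** Suppose the network imposes a small spacing $\tau$ between transmissions. By Theorem 2, the supremum of the levels $\gamma<\gamma_\star$ with $\tau_{\rm mon}(\gamma)\ge\tau$ falls short of $\gamma_\star$ by $0$, by order $\tau^2$ and by order $\tau$ for types I, II and III.

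For type I, the matrix $P$ of Section IV-B does not depend on $\varepsilon$, so one gain and one period work for all $\gamma<\gamma_\star$. No controller works at $\gamma_\star$. Indeed, $P_\star\succ0$ forces $\Lambda=0$, so $\phi(0)=\gamma_\star$ by Lemma 2(b). Take a real unit vector $\eta$ with $|X_1^\top\eta|^2=\gamma_\star$. Then $|\eta|_{\Xi_\star}=|Z^\top\hat\Theta^\top\eta|$, so by (6) the plant
$$\Theta=\hat\Theta-\Xi_\star\eta\eta^\top\hat\Theta/|\eta|_{\Xi_\star}^2$$
belongs to $\Sigma_{\gamma_\star}$. It satisfies $\eta^\top\Theta=0$ and is therefore unstabilizable.

### D. Comparison with earlier designs

Theorems 4 and 5 of [1] guarantee minimum inter-event times $\bar\tau(\sigma)$ for a mixed rule and $\tau_d(\sigma)$ for a time-regularized rule.

**Proposition 2.** *Under the assumptions of Theorem 2, and with $\Delta=\sqrt\gamma I$, every admissible choice of design variables in [1, Theorems 4 and 5] gives $\bar\tau(\sigma),\tau_d(\sigma)\le Cq^2\varepsilon$. These guarantees are thus $O(\varepsilon)$ for types I and II, and $O(\varepsilon^3)$ for type III.*

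*Proof.* Let $Y'$ and $\Omega\succ0$ be the matrices in the controller program of [1, Theorem 3]. Dividing them by the scalar multiplier of that program changes neither the gain nor the admissible thresholds. The program then reads
$$X_1Y'+(X_1Y')^\top+Y'^\top Y'+\gamma I+\Omega\prec0,\qquad P=X_0Y'\succ0,$$
and $K=U_0Y'P^{-1}$. By (4),
$$y^\top\Omega y+|(Y'-Y)y|^2<y^\top Ny\qquad(y\ne0).$$
Since $|(KPy-U_0Yy,0)|_Z\le|(Y'-Y)y|$, the certificate is normalized. Also $\Omega\prec N$.

Let $G,L$ be the matrices used in [1], so that $K=U_0G=U_0L$. Take a unit vector $y$ and put $x=Py$. As shown in the proof of [1, Theorem 4], the program for the mixed rule implies
$$2y^\top(X_1-D)Le\le\tfrac12y^\top\Omega y\quad\text{for }\|D\|^2\le\gamma,\ |e|\le\sigma|x|.$$
Maximizing over $D$ and $e$ gives $\sigma\le y^\top\Omega y/(4\sqrt\gamma\|L\||x|)$.

The time-regularized rule requires $\sigma<\omega_1/\omega_2$, where
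$$\omega_1=\lambda_{\min}(S\Omega S)\le\frac{y^\top\Omega y}{|x|^2},\qquad\omega_2\ge2\sqrt\gamma\|S\|\|L\|\ge\frac{2\sqrt\gamma\|L\|}{|x|}.$$
The formulas for $\bar\tau$ and $\tau_d$ show that both are at most $\sigma/(\sqrt\gamma\|G\|)$. Hence
$$\bar\tau(\sigma),\ \tau_d(\sigma)\le\frac{y^\top Ny}{2\gamma\|G\|\|L\||Py|}.\tag{22}$$
Now take $y$ as in Section IV-C. Then (17) applies, $|Py|\ge c$, and Lemma 3 gives $\|G\|,\|L\|\ge c/q$. ∎

**Example 1.** Let $Z=I$ and $X_1=[\hat B\ \hat A]$. Then $\Sigma_\gamma$ is the ball of radius $\sqrt\gamma$ around $X_1$, and $H=P+\hat A$. Each row below satisfies $N_{\gamma_\star}(P_\star)=0$.

| Type | $\hat A$ | $\hat B$ | $\gamma_\star$ | $P_\star$ |
|---|---|---|---|---|
| I | $\operatorname{diag}(1,-1)$ | $[2\ \ 0]^\top$ | $1$ | $I$ |
| II | $\left[\begin{smallmatrix}-1&1\\-1&-1\end{smallmatrix}\right]$ | $I$ | $2$ | $I$ |
| III | $\left[\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right]$ | $[1\ \ 2]^\top$ | $1$ | $\operatorname{diag}(0,1)$ |

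In the first row, $\phi(\omega)=1+\omega^2$. In the second, $\phi(\omega)=2+(|\omega|-1)^2$ and $U_0r=\eta$. The third row satisfies the criterion at the start of Appendix B. Assumption 2 holds with $\gamma_0=0$, $1$ and $0$, respectively.

For the first dataset, choose $P=\operatorname{diag}(\frac12,1)$. Then
$$K=[-4\ \ 0],\quad N=\operatorname{diag}(\tfrac74+\varepsilon,\varepsilon),\quad\|L\|=4,\quad\|\Phi\|\le3.1,\quad a=1+\sqrt5.$$
Thus $\tau_P\ge0.02$ for every $\varepsilon\in(0,1)$.

To compare with [1], take $y=(0,1)$ in (22). Every $P$ satisfies $y^\top Ny=\varepsilon-|Py-y|^2$, so $N\succ0$ forces $|Py|\ge1-\sqrt\varepsilon$. For $\gamma\ge\frac12$, replacing the first entries of $\hat A$ and $\hat B$ by $\frac32$ gives a consistent plant, which forces $\|K\|>1$. Consequently, both guarantees of [1] are below $0.6\,\varepsilon$ whenever $\varepsilon\le10^{-2}$.

## V. Concluding Remarks

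For common quadratic Lyapunov functions, and for the three types of datasets under Assumptions 1 and 2, we have determined how the best guaranteed inter-event time behaves at the noise limit. One explicit time-regularized design attains the optimal order for each type.

These bounds concern the worst case over initial states and consistent plants. They do not describe the average traffic of the true plant. Dynamic rules [19] and the functionals used in [6] allow $V$ to increase temporarily, and so fall outside the definition of $\tau_{\rm mon}$. However, the proof of Lemma 3 uses only the spectral radii of the transition matrices on $[0,\tau]$. The first row of Theorem 2 therefore remains valid for types I and III if monotonicity is weakened to $V(x(t))\le V(x(0))$ on $[0,\tau]$. For type II, we leave the optimal order under this weaker requirement open.

## Appendix

### A. Proof of Lemma 2

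For $\delta=P-P_\star$, direct expansion gives
$$N_\gamma(P)=N_\star+\varepsilon I-\delta H_\star^\top-H_\star\delta-\delta Q^{-1}\delta.\tag{23}$$
Program (5), written with the constraint $N_\gamma(P)\succeq0$, is convex. It is strictly feasible, as one sees by taking $P=I$ and $\gamma$ sufficiently negative. Its Karush–Kuhn–Tucker conditions, for the Lagrangian $\gamma+\operatorname{tr}(WN_\gamma(P))+\operatorname{tr}(\Lambda P)$, are (16).

(a) If $Wv=0$, then $v^\top\Lambda v=0$. Hence $0=\Lambda v=WH_\star v$. Thus $\ker W$ is $H_\star$-invariant, and $\mathcal V$ is $H_\star^\top$-invariant.

Next, $2\operatorname{tr}(WP_\star H_\star^\top)=\operatorname{tr}(\Lambda P_\star)=0$. Since $W$ is positive definite on $\mathcal V$, the form $y^\top P_\star H_\star^\top y$ is either zero or indefinite on $\mathcal V$. In both cases its zeros span $\mathcal V$. Indeed, choose a basis that diagonalizes it with coefficients in $\{1,-1,0\}$. The null basis vectors are zeros, and so are the sum and the difference of any positive and any negative basis vector.

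(b) By (a), there is a complex unit vector $\eta=W\zeta$ with $H_\star^\top\eta=s\eta$. If $\Lambda=0$, then
$$0=\bar\zeta^\top\Lambda\zeta=2\operatorname{Re}(s)\,\bar\zeta^\top W\zeta,$$
so $s=i\omega$ for some real $\omega$. Since $N_\star\eta=0$, (15) gives $\phi(\omega)=\gamma_\star$.

(c) Multiplying (23) by $W$ and taking traces gives
$$\operatorname{tr}(WN_\gamma(P))+\operatorname{tr}(\Lambda P)+\operatorname{tr}(W\delta Q^{-1}\delta)=\varepsilon.$$
All three terms are nonnegative. Since $yy^\top\preceq CW$ for unit $y\in\mathcal V$, we obtain $y^\top Ny\le C\varepsilon$ and $|\delta y|\le C\sqrt\varepsilon$. The remaining estimate follows from (8) and $Y-Y_\star=X_0^\top Q^{-1}\delta$. ∎

### B. Proof of Proposition 1

We first give a criterion for type III. Suppose that $P\succeq0$ is singular, $N_\gamma(P)=0$, $-H$ is Hurwitz and $(H,P)$ is controllable. We claim that $\gamma_\star=\gamma$ and that the dataset is of type III.

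If $N_\gamma(P+\delta)\succ0$, the expansion used in (23) gives $H\delta+\delta H^\top\prec0$. Lyapunov's theorem then gives $\delta\prec0$, so $P+\delta\not\succeq0$. Hence $\gamma_\star=\gamma$. Since $H$ has no imaginary eigenvalue, (15) gives $\min\phi>\gamma_\star$. Finally, $X_1X_0^\dagger=H-PQ^{-1}$, so $(X_1X_0^\dagger,P)$ is controllable. This proves the claim.

By the Tarski–Seidenberg theorem, the datasets belonging to none of the types form a semialgebraic set. It therefore suffices to show that this set has empty interior. Since $T\ge2n+m$, we may start from a dataset whose $2n+m$ rows are linearly independent. There, the map from $(X_0,X_1)$ to $(Q,X_1X_0^\top,X_1X_1^\top)$ is open. We may thus perturb these three matrices freely, keeping the first and last symmetric. They determine $\phi$ and program (5).

*Case 1: $\min\phi=\gamma_\star$.* Subtract $tI$ from $X_1X_0^\top$, with $t>0$ small. This leaves $\phi$ unchanged, and $P_\star+tI\succ0$ is feasible at level $\gamma_\star$. It is a maximizer, because the optimal value cannot exceed $\min\phi$.

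If $\phi(0)=\gamma_\star$, also add $tI$ to $Q$. This preserves feasibility and adds $t\omega^2$ to $\phi(\omega)$, which gives type I. Otherwise, the minimum of $\phi$ is attained at some $\omega\ne0$. The corresponding vector $r$ is nonzero by independence of the rows. A small change of $U_0$ makes $U_0r\ne0$, which gives type II.

*Case 2: $\min\phi>\gamma_\star$.* We use the maximal solution theorem for Riccati equations [18, Chapter 9]. Since $Q\succ0$ and $N_{\gamma_\star}(P_\star)\succeq0$, it provides $P_+\succeq P_\star$ such that $N_{\gamma_\star}(P_+)=0$ and the spectrum of the corresponding $H_+$ lies in the closed right half-plane. By (15), $H_+$ has no imaginary eigenvalue. Lemma 2(b) and (16), applied to the maximizer $P_+$, show that $P_+$ is singular.

Perturb $P_+$ to $P'\succeq0$ of rank $n-1\ge1$. Then perturb $H_+$ to $H'$ so that $-H'$ is Hurwitz and $(H',P')$ is controllable. Keep $Q$ fixed and set
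$$X_1X_0^\top=H'Q-P',\qquad X_1X_1^\top=\gamma_\star I+H'QH'^\top.$$
This is an arbitrarily small perturbation, and the criterion above shows that it is of type III. ∎
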